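# The optimal rate of federated learning under arbitrary client selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how fast a server can minimize an average of smooth strongly convex losses when it selects clients under arbitrary per-round constraints. The constraints may be random, correlated across clients and different in every round. The optimal convergence exponent is the length of a shortest path whose edge costs come from a linear mean-estimation problem. It is attained by a multiscale accelerated method whose selection rule never looks at the data. The matching lower bound allows unlimited local computation and selection rules that know all the losses. In particular, greedy selection cannot improve the worst-case rate. The lower bound uses a chain of tensor products in place of the usual chain of coordinates.

## 1 Introduction

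Federated learning trains one model on data that remain with $N$ clients [14]. The optimization problem is

$$
\min_{w\in\mathbb R^d}\ F(w):=\frac1N\sum_{i=1}^N f_i(w), \tag{P}
$$

where only client $i$ can evaluate $f_i$. In each round the server hears from a cohort of clients, which is determined partly by chance and partly by the server.

**Assumption 1.1 (Governing assumptions).**

- **Rounds are the cost.** Local computation is free.
- **Arbitrary heterogeneity.** No similarity between the losses is assumed.
- **Constrained selection.** Availability, bandwidth, interference and dropouts restrict the cohorts that the server can obtain.

Fan, Fang and Friedlander [10] study uniformly random cohorts of size $\tau$. For condition number $\kappa$, their accelerated dual method needs $O(\frac N\tau\sqrt\kappa\log\frac1\epsilon)$ rounds. Their lower bound for large $\kappa$ is $\Omega(\frac{\sqrt N}\tau\sqrt\kappa\log\frac1\epsilon)$. They ask which bound is right, and they propose studying other sampling strategies, especially greedy selection.

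For uniform cohorts, mini-batch Katyusha [1] already removes the factor $\sqrt N$, up to the $\sqrt\kappa$ cost of full participation [2]. We address the general question behind both of their problems: given any selection constraints, what is the best rate over all selection rules and all algorithms?

Our contributions are the following.

1. We define an *intrinsic time* $\psi$ that depends only on the constraints and on $\kappa$. The optimal relative error after $T$ rounds lies between
$$
\exp\big(-C\,\psi(T+1)\log\kappa\big)\quad\text{and}\quad 4\exp\big(-c\,\psi(T+1)/\log^{5/2}N\big).
$$
2. We attain the upper bound with federated multiscale acceleration (FedMSA). Its selection rule is independent of the losses. The lower bound holds even for rules that know the losses completely.
3. For constraints that do not change with time, we obtain the round complexity
$$
\widetilde\Theta\big((1/p+\Gamma\sqrt\kappa)\log(1/\epsilon)\big),
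$$
where only powers of $\log N$ are hidden. Here $p$ is the best attainable minimum inclusion probability, and $\Gamma$ measures the difficulty of estimating a mean. We evaluate $\Gamma$ in five examples.

## 2 Related work

The optimal oracle complexity of finite sums is known when any component may be queried [1, 12, 21]. Accelerated federated methods with uniform participation include [9, 10]. Wang [20] studies a cap on the cohort size under Hessian similarity. The closest general upper bound is L-Katyusha with arbitrary sampling [17]. Section 6 gives constraints for which that bound is polynomially suboptimal.

Data-dependent client selection is studied in [6, 8], and irregular availability in [11, 19]. Greedy coordinate selection is analyzed in [13, 16]. To our knowledge, no published result characterizes the optimal accelerated rate for general selection constraints.

We use several existing ideas.

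- For a fixed sampling law, our estimation error is the $\ell_2$ worst-case expected error of Brown-Cohen [4], in the framework of Chen, Valiant and Valiant [5]. The minimax exchange in Lemma B.1 follows their approach.
- FedMSA combines Katyusha momentum [1], nested and tree-based variance reduction [3, 23], and randomized debiasing [18]. Proximal centers at several time scales appear in [22].
- The removal of the span restriction uses random rotations, in the spirit of [7, 21].

## 3 Problem formulation

### 3.1 Assumptions and notations

Throughout, $N\ge2$, and $c,C$ denote positive universal constants. Let $w^*$ be the minimizer of $F$, let $F^*=F(w^*)$, and assume $w^*\ne0$. Define

$$
\operatorname{err}(w)=\frac{F(w)-F^*}{F(0)-F^*}.
$$

For vectors $a=(a_1,\dots,a_N)$, write $\bar a=\frac1N\sum_i a_i$ and $|a|^2=\frac1N\sum_i\|a_i\|^2$.

**Assumption 3.1 (Strong convexity and smoothness).** Each $f_i$ is $\alpha$-strongly convex and $\beta$-smooth, and $\kappa=\beta/\alpha\ge8$.

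**Assumption 3.2 (Client selection).** For each round $t$ there is a known, finite, nonempty family $\mathcal P_t$ of probability laws on subsets of $[N]$. A *policy* chooses a member of $\mathcal P_t$ as a possibly randomized function of the past. Given the past and this choice, the cohort $I_t$ is drawn from the chosen law.

A family with one member describes participation that the server cannot influence. A family of point masses describes a list of admissible cohorts. The model also covers a server that first observes which clients are available, then invites some of them, and then suffers dropouts. Provided that this randomness is independent across rounds, each map from availability patterns to invitations induces one law in $\mathcal P_t$.

### 3.2 Intrinsic time

The *window* $(s,t)$ consists of the rounds strictly between $s$ and $t$. Let

$$
U(s,t)=\bigcup_{s<r<t}I_r .
$$

A *design* for the window is a policy together with a random weight vector $\omega\in\mathbb R^N$ that vanishes outside $U(s,t)$. The weights may be negative, and may depend on all cohorts in the window. The design estimates $\bar a$ by $\frac1N\sum_i\omega_ia_i$.

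**Definition 3.3 (Estimation error and intrinsic time).** Set

$$
\sigma(s,t)^2=\inf_{\text{designs}}\frac1N\lambda_{\max}\Big(\mathbb E\,(\mathbf 1-\omega)(\mathbf 1-\omega)^\top\Big),
\qquad
\operatorname{cost}(s,t)=\log\Big(1+\frac1{\sigma(s,t)\sqrt\kappa}\Big).
$$

The cost is infinite when $\sigma(s,t)=0$. Let $\psi(0)=0$ and

$$
\psi(t)=\min_{0=t_0<\dots<t_m=t}\ \sum_{j=1}^m\operatorname{cost}(t_{j-1},t_j).
$$

We have $\sigma(s,s+1)=1$, and $\sigma$ does not increase when a window is enlarged.

## 4 Federated multiscale acceleration

FedMSA uses two communication routines, constructed in Lemma B.2. Each takes vectors $a_i$ that the respective clients can compute.

- $\textsf{Collect}(a)$ returns $\bar a$ exactly.
- $\textsf{Estimate}(a,L)$ returns an unbiased estimate of $\bar a$ with variance at most $|a|^2/L^2$.

The method estimates gradient differences on all dyadic time scales. Its momentum acts on the same scales and absorbs the noise of each.

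Put

$$
J=\lceil\log_2N\rceil,\qquad M=4\sqrt\kappa,\qquad \eta=\frac M{16\beta},\qquad K=\lceil32(J+1)\sqrt\kappa\rceil .
$$

Let $\nu(k)$ be the largest $j\le J$ such that $2^j$ divides $k$. Write $n_k=\nu(k)+1$ and $k^-=k-2^{\nu(k)}$.

> **Algorithm 1: One epoch of FedMSA, started at $w$**
>
> Set $x_0=y_0=z_0=w$ and $g_0=\textsf{Collect}((\nabla f_i(w))_i)$. For $k=1,\dots,K$:
>
> 1. Set $\bar y_k=\frac1{n_k}\sum_{j=0}^{\nu(k)}y_{k-2^j}$ and $\bar z_k=\frac1{n_k}\sum_{j=0}^{\nu(k)}z_{k-2^j}$.
> 2. Set $x_k=(Mn_k\bar y_k+\bar z_k)/(Mn_k+1)$.
> 3. If $\nu(k)=J$, set $g_k=\textsf{Collect}((\nabla f_i(x_k))_i)$. Otherwise set
> $$g_k=g_{k^-}+\textsf{Estimate}\big((\nabla f_i(x_k)-\nabla f_i(x_{k^-}))_i,\ 2^{\nu(k)}\sqrt J\big).$$
> 4. Set $z_k=\bar z_k-\eta g_k/n_k$ and $y_k=(Mn_k\bar y_k+z_k)/(Mn_k+1)$.
>
> Return $\frac1K\sum_{k=1}^Ky_k$.

FedMSA starts at $0$ and begins each epoch at the output of the previous one. An epoch that begins after round $s$ is allotted the rounds up to the first $t$ with $\psi(t)\ge\psi(s)+B$. Here $B=C_0J^{5/2}$ for a sufficiently large universal $C_0$. An epoch that misses this deadline returns its input.

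**Theorem 4.1 (Convergence rate of FedMSA).** Under Assumptions 3.1 and 3.2, let $w^{(T)}$ be the latest output of FedMSA after $T$ rounds, or $0$ if there is none. Then

$$
\mathbb E\operatorname{err}(w^{(T)})\le4\exp\Big(-\frac{c\,\psi(T+1)}{\log^{5/2}N}\Big).
$$

### 4.1 Applicability under federated learning

- **Communication.** A selected client receives at most two points and uploads one vector.
- **Local work.** It evaluates at most two gradients and keeps no state.
- **Heterogeneity.** The rate does not depend on the dissimilarity of the losses.
- **Selection.** Cohorts and weights do not depend on the data. The designs are computed from the families $\mathcal P_t$. We do not count this offline work, which can be expensive for general constraints.

## 5 Complexity lower bound under client selection

We use the following strengthening of the black-box procedure in [10].

1. **Memory.** The server holds a linear subspace $W_t$, with $W_0=\{0\}$.
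2. **Selection.** The policy may be chosen with full knowledge of $f_1,\dots,f_N$.
3. **Local computation.** Each $i\in I_t$ computes the smallest subspace that contains $W_{t-1}$ and is closed under $\nabla f_i$, $\nabla f_i^*$ and all proximal maps of $f_i$.
4. **Communication.** The server adds these subspaces to $W_{t-1}$ to obtain $W_t$.
5. **Output.** The server returns the best point of $W_T$.

The optimal worst-case error is therefore

$$
\mathcal E_T=\sup_{d,\,f_1,\dots,f_N}\ \inf_{\text{policies}}\ \mathbb E\min_{w\in W_T}\operatorname{err}(w).
$$

FedMSA fits this model, so Theorem 4.1 is an upper bound on $\mathcal E_T$.

We also consider *oracle algorithms*, which have no span restriction. Participating clients may query function values and the maps in item 3 at arbitrary points. A query may depend on random coins, the cohorts so far, all answers from earlier rounds, and the client's own answers in the current round. The output is any function of the coins, cohorts and answers.

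**Theorem 5.1 (Lower bound).** Fix any families $\mathcal P_t$ and any $T$.

(a) There are quadratic losses satisfying Assumption 3.1 such that every policy has
$$
\mathbb E\min_{w\in W_T}\operatorname{err}(w)\ge\exp\big(-C\,\psi(T+1)\log\kappa\big).
$$

(b) For every $Q$ there is a dimension in which every randomized oracle algorithm with at most $Q$ queries has, on some quadratic instance, expected error at least one quarter of this bound. This holds even if its cohorts are selected by a policy that knows the instance.

Gauss–Southwell rules, largest-loss rules and sampling by gradient norm are all policies allowed in item 2. None of them can improve the worst-case exponent of FedMSA by more than logarithmic factors. They may still help on particular data.

One qualitative conclusion also holds for constraints with memory, such as batteries and quotas. It supplies neither a rate nor a method with short messages.

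**Proposition 5.2 (Constraints with memory).** Allow $\mathcal P_t$ to depend on all earlier cohorts and choices. There is still one randomized policy, independent of the losses, for which $\mathbb E\min_{w\in W_T}\operatorname{err}(w)\le\mathcal E_T$ on every instance.

## 6 Stationary selection constraints

Suppose $\mathcal P_t=\mathcal P$ for all $t$. Define

$$
p=\max_{P\in\operatorname{conv}\mathcal P}\ \min_iP(i\in I),\qquad
\sigma_\ell=\sigma(0,\ell),\qquad
\Gamma=\max_{\ell\ge1}\ell\sigma_\ell .
$$

Assume $p>0$, and let $T_\epsilon$ be the least $T$ with $\mathcal E_T\le\epsilon$.

**Theorem 6.1 (Round complexity).** For $\epsilon\le N^{-C}$,

$$
c\Big(\frac{\Gamma\sqrt\kappa}{\log N}+\frac1{p\log^2N}\Big)\log\frac1\epsilon
\ \le\ T_\epsilon\ \le\
C\Big(\Gamma\sqrt\kappa+\frac{\log N}p\Big)\log^{5/2}N\,\log\frac1\epsilon .
$$

FedMSA attains the upper bound.

| | Cohort in each round | $1/p$ | $\Gamma$ |
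|---|---|---|---|
| 1 | A uniformly random set of $\tau$ clients | $N/\tau$ | $1+\sqrt N/\tau$ |
| 2 | Any set of at most $\tau$ available clients, where client $i$ is available independently with probability $p_i$ | $\max\{N/\tau,\max_i1/p_i\}$ | $1+1/(p\sqrt N)$ |
| 3 | Any one of $q$ equal disjoint groups | $q$ | $\sqrt q$ |
| 4 | Any row or column of a $\sqrt N\times\sqrt N$ array | $\sqrt N$ | $1$ |
| 5 | The triangles at any one vertex, where the clients are the triangles of a typical $G(n,n^{-1/3})$ | $\sqrt N$ | $N^{1/12}$ |

*Table 1: Parameters up to constant factors. The last entry holds up to a factor $\log N$.*

Take $\tau=q=\sqrt N$. Rows 1, 3, 4 and 5 then have comparable cohort sizes and inclusion probabilities, yet their values of $\Gamma$ differ polynomially.

In row 4, the L-Katyusha bound [17, Theorem 3.2] gives order $\sqrt N+N^{1/4}\sqrt\kappa$ rounds per digit, once each full gradient is charged $\sqrt N$ rounds. FedMSA needs $\widetilde O(\sqrt N+\sqrt\kappa)$.

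Row 5 explains the form of our lower bound. The usual argument assigns a link of a coordinate chain to a set $S$ of clients. It obtains about $\sqrt{\kappa|S|/N}$ times the wait for a member of $S$. In row 5, uniform selection reaches every $S$ in $O(\sqrt{N/|S|}\log N)$ expected rounds, so that product is $O(\sqrt\kappa\log N)$. The true coefficient of $\sqrt\kappa$ is polynomial in $N$.

## 7 Conclusion and future directions

For arbitrary per-round constraints, the joint problem of selecting clients and optimizing reduces, up to logarithmic factors, to designing a sample for estimating a mean.

Three questions remain open. The first is to remove the logarithmic factors. The second is to attain the rate when availability probabilities must be learned. The third is to find the rate for constraints with memory, where Proposition 5.2 shows only that selection may ignore the data.

## A Structure of the appendix

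Appendix B develops the estimation tools, and Appendix C analyzes FedMSA. Appendix D proves the results of Section 5. Appendix E derives Theorem 6.1 and Table 1.

## B Preliminaries and lemmas

For a design, write $\Sigma=\mathbb E(\mathbf 1-\omega)(\mathbf 1-\omega)^\top$. If $G$ is the Gram matrix of fixed vectors $a_i$, then

$$
\mathbb E\Big\|\frac1N\sum_i\omega_ia_i-\bar a\Big\|^2=\frac{\operatorname{tr}(\Sigma G)}{N^2}\le\frac{\lambda_{\max}(\Sigma)}N|a|^2. \tag{1}
$$

Define $d_a(U)=\operatorname{dist}(\bar a,\operatorname{span}\{a_i:i\in U\})$.

**Lemma B.1 (Properties of the estimation error).** Fix a window, and abbreviate $\sigma=\sigma(s,t)$ and $U=U(s,t)$.

(a) $\sigma^2=\max_{|a|\le1}\min_{\text{policies}}\mathbb E\,d_a(U)^2$.

(b) Some policy has $\Pr(U\ne[N])\le N^2\sigma^2$.

(c) Every design and every $S\subseteq[N]$ satisfy $\lambda_{\max}(\Sigma)\ge|S|\Pr(U\cap S=\emptyset)$.

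*Proof.* The attainable matrices $\Sigma$ form a convex set, because designs can be mixed. Moreover, $\lambda_{\max}(\Sigma)$ is the maximum of $\operatorname{tr}(\Sigma X)$ over the compact convex set of $X\succeq0$ with trace one. The minimax theorem exchanges this maximum with the infimum over designs. Such matrices $X$ are exactly the matrices $G/N$ with $|a|=1$. For fixed $a$ and $U$, the best weights in (1) give squared error $d_a(U)^2$. This proves (a). Minima over policies are attained because there are finitely many deterministic policies.

For (b), use $\Pr(U\ne[N])\le\operatorname{tr}\Sigma\le N\lambda_{\max}(\Sigma)$. For (c), evaluate the quadratic form of $\Sigma$ at $\mathbf 1_S$. ∎

Shortening or deleting the last window of a partition shows that $\psi$ is nondecreasing. Appending a window gives $\psi(t)\le\psi(s)+\operatorname{cost}(s,t)$. In particular, one round increases $\psi$ by at most $\kappa^{-1/2}$.

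To analyze the first $T$ rounds, we may assume full participation afterwards. Every window containing a later round then has infinite cost, so $\psi(t)\to\infty$.

For $h>0$, the *$h$-window* after round $s$ ends at the first $t$ with $\psi(t)\ge\psi(s)+h$. It consumes intrinsic time at most $h+\kappa^{-1/2}$ and satisfies

$$
\sigma(s,t)\le\frac1{\sqrt\kappa\,(e^h-1)}<\frac1{h\sqrt\kappa}. \tag{2}
$$

**Lemma B.2 (Communication routines).** Condition on the past, and let the $a_i$ be determined by it. For $L\ge1$, $\textsf{Estimate}(a,L)$ can be implemented in expected intrinsic time at most $126L/\sqrt\kappa$. The routine $\textsf{Collect}(a)$ can be implemented in expected intrinsic time at most $\min\{4N/\sqrt\kappa,\ C\log N\}$. Neither selection rule depends on $a$.

*Proof.* Put $\ell=21L$. Consider consecutive $h_j$-windows with $h_j=2^j\ell/\sqrt\kappa$, for $j\ge0$. By (1) and (2), window $j$ yields an estimate $\hat a_j$ with

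$$
\|\hat a_j-\bar a\|_{L^2}\le2^{-j}|a|/\ell .
$$

Independently draw an integer $R\ge0$ with $\Pr(R\ge j)=3^{-j}$. Run windows $0,\dots,R$ and return

$$
\hat a=\hat a_0+\sum_{j\ge1}3^j\,\mathbf 1\{R\ge j\}(\hat a_j-\hat a_{j-1}).
$$

Minkowski's inequality gives

$$
\|\hat a-\bar a\|_{L^2}\le\frac{|a|}\ell\Big(1+3\sum_{j\ge1}(\sqrt3/2)^j\Big)\le\frac{|a|}L .
$$

The series converges in $L^2$, and its expectation telescopes to $\bar a$. The expected intrinsic time is at most $\sum_j3^{-j}\cdot2h_j=6\ell/\sqrt\kappa$.

For $\textsf{Collect}$, take $h=\log(1+2N/\sqrt\kappa)$. By (2) and Lemma B.1(b), an $h$-window can reach every client with probability at least $3/4$. Repeating until this happens takes expected intrinsic time at most $\frac43(h+\kappa^{-1/2})$. ∎

## C Analysis of FedMSA

Let $D(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$. Averaging the standard inequality [15, Theorem 2.1.5] over the clients gives

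$$
\frac1N\sum_i\|\nabla f_i(y)-\nabla f_i(x)\|^2\le2\beta D(y,x). \tag{3}
$$

**Lemma C.1 (One epoch).** Without a deadline, the output $\hat w$ of Algorithm 1 satisfies $\mathbb EF(\hat w)-F^*\le\frac14(F(w)-F^*)$.

*Proof.* In iteration $k$, sums over $j$ range over $0\le j\le\nu(k)$. Define

$$
\Phi_k=M(F(y_k)-F^*)+\frac{\|z_k-w^*\|^2}{2\eta},\qquad
Z_k=\sum_j\|z_k-z_{k-2^j}\|^2,\qquad
D_k=D(y_{k^-},x_k).
$$

Also put $m_k=Mn_k+1$ and $\varepsilon_k=g_k-\nabla F(x_k)$.

*One iteration.* The updates give

$$
m_k(y_k-x_k)=z_k-\bar z_k=M\sum_j(y_{k-2^j}-x_k)+(z_k-x_k).
$$

Smoothness, convexity and $\|z_k-\bar z_k\|^2\le Z_k$ therefore imply

$$
m_kF(y_k)\le M\sum_jF(y_{k-2^j})-MD_k+F^*+\langle\nabla F(x_k),z_k-w^*\rangle+\frac\beta{2M}Z_k .
$$

Since $\eta g_k=\sum_j(z_{k-2^j}-z_k)$, we also have

$$
2\eta\langle g_k,z_k-w^*\rangle=\sum_j\big(\|z_{k-2^j}-w^*\|^2-\|z_k-w^*\|^2\big)-Z_k .
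$$

Using $\beta/(2M)=1/(32\eta)$, we obtain

$$
F(y_k)-F^*\le\sum_j(\Phi_{k-2^j}-\Phi_k)-MD_k-\frac{15}{32\eta}Z_k-\langle\varepsilon_k,z_k-w^*\rangle. \tag{4}
$$

For each fixed $j$, the potential terms telescope along the multiples of $2^j$. Their total over $k\le K$ is at most $(J+1)\Phi_0$.

*The noise.* For $\nu(k)<J$, let $\zeta_k$ be the error of the call to $\textsf{Estimate}$, and let

$$
B_k=\{r\le K:\ k\le r<k+2^{\nu(k)}\}.
$$

This is the set of descendants of $k$, including $k$, under the parent map $r\mapsto r^-$. Thus $\varepsilon_r=\sum_{k:\,r\in B_k}\zeta_k$, and each $r$ lies in at most $J$ of these blocks.

Summing along paths in the tree gives

$$
\sum_{r\in B_k}(z_r-z_{k^-})=\sum_{r\in B_k}|B_r|\,(z_r-z_{r^-}).
$$

For $l<\nu(k)$, at most $2^{\nu(k)-l-1}$ elements of $B_k$ have $\nu(r)=l$. Hence $\sum_{r\in B_k}|B_r|^2\le2\cdot4^{\nu(k)}$.

The vector $z_{k^-}$ is known before $\zeta_k$ is drawn, so $\mathbb E\langle\zeta_k,z_{k^-}-w^*\rangle=0$. The Cauchy–Schwarz and Young inequalities now give

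$$
-\mathbb E\sum_r\langle\varepsilon_r,z_r-w^*\rangle
\le\mathbb E\sum_{k:\,\nu(k)<J}\Big(4\eta J\,4^{\nu(k)}\|\zeta_k\|^2+\frac1{8\eta J}\sum_{r\in B_k}Z_r\Big). \tag{5}
$$

By the variance guarantee and (3),

$$
J\,4^{\nu(k)}\,\mathbb E\|\zeta_k\|^2\le\mathbb E\big[4\beta D_k+2\beta^2\|y_{k^-}-x_{k^-}\|^2\big].
$$

An index $r\ge1$ has at most $n_r$ children, and $\|y_r-x_r\|^2\le Z_r/(M^2n_r)$. Also $y_0=x_0$. The right side of (5) is therefore at most

$$
\mathbb E\sum_k\Big[16\eta\beta D_k+\Big(\frac{8\eta\beta^2}{M^2}+\frac1{8\eta}\Big)Z_k\Big]
=\mathbb E\sum_k\Big[MD_k+\frac5{32\eta}Z_k\Big].
$$

The negative terms in (4) absorb this quantity.

*Conclusion.* Strong convexity gives

$$
\Phi_0\le\Big(M+\frac1{\eta\alpha}\Big)(F(w)-F^*)=8\sqrt\kappa\,(F(w)-F^*).
$$

Sum (4), divide by $K$, and use convexity of $F$. ∎

**Proof of Theorem 4.1.** We first bound the expected intrinsic duration of an epoch, using Lemma B.2.

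- The first call to $\textsf{Collect}$ takes $O(J)$.
- There are at most $K/2^J$ further calls, which take at most $4K/\sqrt\kappa$ in total.
- For each $j<J$, there are at most $K/2^j$ calls to $\textsf{Estimate}$ with $L=2^j\sqrt J$. All these calls take at most $126J^{3/2}K/\sqrt\kappa$.

The total is $O(J^{5/2})$, which is at most $B/4$ for large $C_0$. By Markov's inequality, the deadline is missed with probability at most $1/4$. Together with Lemma C.1, this shows that each epoch multiplies the conditional expected gap by at most $\frac14+\frac14$.

Each allotment consumes less than $B+1$ intrinsic time. At least $\lfloor\psi(T)/(B+1)\rfloor$ epochs therefore end by round $T$. Since $\psi(T)\ge\psi(T+1)-1$, the theorem follows. ∎

## D Complexity lower bound

Partition $[N]$ into two halves $S_1,S_2$, each of size at least $N/3$.

### D.1 Gadgets

A *gadget of strength $\theta$* on a half $S$ consists of a Euclidean space $H$, a unit vector $v\in H$, vectors $u_i\in H$ and scalars $r_i\ge0$. We require $u_i=0$ and $r_i=0$ for $i\notin S$, and

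$$
\|u_i\|\le1,\qquad r_i\le\frac1\theta,\qquad\frac1N\sum_ir_i^2\le1,\qquad\frac1N\sum_ir_iu_i=\theta v. \tag{6}
$$

These conditions imply $\theta\le1$. The *plain gadget* has $H=\mathbb R$, $v=1$, and $u_i=r_i=1$ on $S$. Its strength is $|S|/N\ge1/3$.

Call $U\subseteq[N]$ *blind* if $\operatorname{dist}(v,\operatorname{span}\{u_i:i\in U\})^2\ge1/2$. For a gadget $\mathcal G$, let

$$
\pi_{\mathcal G}(s,t)=\min_{\text{policies}}\Pr\big(U(s,t)\text{ is blind}\big).
$$

Subsets of blind sets are blind. Thus $\pi_{\mathcal G}$ does not decrease when the window shrinks, and $\pi_{\mathcal G}(s,s+1)=1$.

**Lemma D.1 (From estimation to gadgets).** Suppose that $a$ vanishes outside a half $S$, that $|a|\le1$, and that $\|\bar a\|\ge2\theta>0$. There is a gadget of strength $\theta$ on $S$ for which every $U$ with $d_a(U)\ge2\theta$ is blind.

*Proof.* Obtain $a'$ by replacing all vectors of norm greater than $1/\theta$ by zero. The mean moves by at most $\theta|a|^2\le\theta$, and all spans shrink. Hence $\|\bar a'\|\ge\theta$ and $d_{a'}(U)\ge d_a(U)-\theta$.

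Put $v=\bar a'/\|\bar a'\|$. Let $A$ be the linear map that multiplies $v$ by $\theta/\|\bar a'\|$ and fixes $v^\perp$. Set $r_i=\|a_i'\|$ and $u_i=Aa_i'/r_i$, with $u_i=0$ if $r_i=0$. Then (6) holds.

If $d_a(U)\ge2\theta$, some unit vector $z$ is orthogonal to all $a'_i$ with $i\in U$ and satisfies $\langle z,\bar a'\rangle\ge\theta$. The vector $A^{-1}z$ is orthogonal to the corresponding $u_i$. Its component along $v$ is at least one, and its orthogonal component has norm at most one. Therefore $U$ is blind. ∎

To *cut* $(s,t)$ means to choose $s=s_0<\dots<s_h=t$. The pieces are the windows $(s_{j-1},s_j)$.

**Lemma D.2 (Cutting a window).**

(a) If $\sigma=\sigma(s,t)>0$, then $(s,t)$ can be cut into at most two pieces, each having a gadget $\mathcal G$ of strength $\sigma/8$ with $\pi_{\mathcal G}\ge\sigma^2/8$.

(b) A window with $\pi_{\mathcal G}=\pi>0$ can be cut into at most $1+\log_2(1/\pi)$ pieces with $\pi_{\mathcal G}\ge1/2$.

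*Proof.* (a) Let $\sigma^{(b)}$ be defined by the formula in Lemma B.1(a), with $a$ restricted to vanish outside $S_b$. We have $\sigma^{(1)}(s,s+1)=\sqrt{|S_1|/N}\ge\sigma/2$. Let $r\le t$ be largest such that $\sigma^{(1)}(s,r)\ge\sigma/2$.

Suppose $r<t$. Split any $a$ into its restrictions $a^1,a^2$ to the two halves. Use the best policy for $a^1$ on $(s,r+1)$ and the best policy for $a^2$ on $(r,t)$. These windows have no round in common, and

$$
d_a(U'\cup U'')\le d_{a^1}(U')+d_{a^2}(U'').
$$

It follows that $\sigma\le\sigma^{(1)}(s,r+1)+\sigma^{(2)}(r,t)$. Hence $\sigma^{(2)}(r,t)\ge\sigma/2$.

Each piece thus has vectors $a$, supported on one half, with $|a|\le1$ and $\mathbb E\,d_a(U)^2\ge\sigma^2/4$ under every policy. Since $d_a\le1$,

$$
\Pr\big(d_a(U)\ge\sigma/4\big)\ge\sigma^2/4-\sigma^2/16\ge\sigma^2/8 .
$$

Apply Lemma D.1 with $\theta=\sigma/8$.

(b) Choose $s_j$ as the largest $r\le t$ with $\pi_{\mathcal G}(s_{j-1},r)\ge1/2$, until $s_h=t$. For $j<h$, the windows $(s_{j-1},s_j+1)$ have disjoint sets of rounds and satisfy $\pi_{\mathcal G}<1/2$. Concatenating their minimizing policies gives $\pi\le2^{-(h-1)}$. ∎

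### D.2 The tensor chain

Let $\mathcal G_1,\dots,\mathcal G_n$ be gadgets. Add one unused orthogonal dimension to each of their spaces. For every blind $U$ there is then a unit *witness* $z$ such that $z\perp u_i$ for $i\in U$ and $\langle z,v\rangle^2=1/2$ exactly.

Form $m=2n$ links, with odd links on $S_1$ and even links on $S_2$. One of the links $2j-1,2j$ is $\mathcal G_j$, and the other is plain. Denote the data of link $k$ by $H_k,v_k,u_{k,i},r_{k,i},\theta_k$. The variable is

$$
w=(x_0,\dots,x_m),\qquad x_0\in\mathbb R,\qquad x_k\in H_1\otimes\dots\otimes H_k .
$$

Put $\mu=8/\kappa\le1$. For $1\le k\le m$, define

$$
\rho_k=\min\{\sqrt\mu,\theta_k\},\qquad\varphi_k=\rho_k\theta_k,\qquad h_k=\frac{\varphi_k^2}{\varphi_k+2\mu},
$$

and set $h_0=h_{m+1}=\infty$. For $0\le k\le m$, let $\delta_k=\min\{h_k,h_{k+1}\}$ and $\gamma_k=\delta_k+2\mu$. For $1\le k\le m$, let

$$
q_k=\sqrt{\frac{\delta_{k-1}}{\gamma_k}},\qquad
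\lambda_k=\frac{\sqrt{\delta_{k-1}\gamma_k}}{\varphi_k},\qquad
b_{k,i}=\lambda_kq_k\langle u_{k,i},v_k\rangle+\rho_kr_{k,i},
$$

$$
R_k=\frac1N\sum_ir_{k,i}^2,\qquad\mu_{k-1}=2\mu-\rho_k^2R_k .
$$

Finally, put $\mu_m=\gamma_m$ and

$$
f_i(w)=\frac12\sum_{k=1}^m\big\|\lambda_k(\mathrm{Id}\otimes u_{k,i}^\top)x_k-b_{k,i}x_{k-1}\big\|^2+\frac12\sum_{k=0}^m\mu_k\|x_k\|^2-\gamma_0x_0. \tag{7}
$$

Write $\mathbf v=v_1\otimes\dots\otimes v_m$.

**Lemma D.3 (The hard instance).** Each $f_i$ is $\mu$-strongly convex and $8$-smooth. If the last block of $w$ lies in a subspace $X$, then

$$
\operatorname{err}(w)\ge\Lambda\operatorname{dist}(\mathbf v,X)^2,\qquad
\Lambda=\prod_{j=1}^n\Big(1+\frac1{\theta(\mathcal G_j)\sqrt\kappa}\Big)^{-C},
$$

where $\theta(\mathcal G_j)$ is the strength of $\mathcal G_j$.

Multiplying (7) by $\beta/8$ gives the parameters of Assumption 3.1.

*Proof.* We have $\delta_{k-1}\le h_k\le\varphi_k$ and $\gamma_k\le\varphi_k+2\mu$. Thus $\lambda_k\le1$ and $\lambda_kq_k\le1$. Since $\rho_kr_{k,i}\le1$, we get $|b_{k,i}|\le2$.

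A client owns links of one parity, and these act on disjoint pairs of blocks. Their combined Hessian is therefore between $0$ and $5\,\mathrm{Id}$. As $\mu\le\mu_k\le3$, the first assertion follows.

Define $x_0^*=1$ and $x_k^*=q_k\,x_{k-1}^*\otimes v_k$. At this point the residual of link $k$ for client $i$ is $-\rho_kr_{k,i}x_{k-1}^*$. By (6), the averaged gradient of this link is

$$
-\frac{\lambda_k\varphi_k}{q_k}x_k^*=-\gamma_kx_k^*\quad\text{in block }k,
\qquad
(\delta_{k-1}+\rho_k^2R_k)\,x_{k-1}^*\quad\text{in block }k-1 .
$$

Adding the remaining terms of (7) gives zero in every block. This point is therefore $w^*$, and $F(0)-F^*=\gamma_0/2$.

Since $F(w)-F^*\ge\frac{\gamma_m}2\|x_m-x_m^*\|^2$,

$$
\operatorname{err}(w)\ge\frac{\gamma_m}{\gamma_0}\prod_{k=1}^mq_k^2\cdot\operatorname{dist}(\mathbf v,X)^2
=\prod_{k=0}^{m-1}\frac{\delta_k}{\gamma_k}\cdot\operatorname{dist}(\mathbf v,X)^2 .
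$$

Now $\gamma_k/\delta_k\le(1+2\mu/h_k)(1+2\mu/h_{k+1})$. With $y=\sqrt\mu/\theta_k$,

$$
1+\frac{2\mu}{h_k}\le\Big(1+\frac{2\mu}{\varphi_k}\Big)^2=\big(1+2\max\{y,y^2\}\big)^2\le(1+y)^6 .
$$

Link $k$ thus loses a factor of at most $(1+\sqrt8/(\theta_k\sqrt\kappa))^{12}$. A plain link is at least one third as strong as its companion gadget. The inequality $1+ax\le(1+x)^a$ for $a\ge1$ and $x\ge0$ completes the proof. ∎

### D.3 What the server can reach

Say that the clients of $I_t\cap S_1$ act at time $t-\frac12$, and that those of $I_t\cap S_2$ act at time $t$. For $t\in\frac12\mathbb Z_{\ge0}$, let $X_k(t)$ be the span of all *words*

$$
u_{1,i_1}\otimes\dots\otimes u_{k,i_k}
$$

whose clients act at times $t_1<\dots<t_k\le t$. Set $X_0(t)=\mathbb R$ and $\mathcal X(t)=\bigoplus_kX_k(t)$.

**Lemma D.4 (Reachable subspace).** If client $i$ acts at time $t$, then all its oracle maps preserve $\mathcal X(t)$. In particular, $W_T\subseteq\mathcal X(T)$.

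*Proof.* Suppose that $i$ owns link $k$. Then $X_{k-1}(t)=X_{k-1}(t-\frac12)$, because link $k-1$, if present, belongs to the other half. Contracting the last tensor factor maps $X_k(t)$ into this subspace. Tensoring with $u_{k,i}$ maps this subspace into $X_k(t)$.

The Hessian of $f_i$ therefore preserves $\mathcal X(t)$, and so do its inverse and resolvents. The coefficient of the linear term belongs to $\mathcal X(t)$. Since the subspaces $\mathcal X(t)$ increase with $t$, induction gives the last assertion. ∎

The space $X_m(T)$ need not be orthogonal to $\mathbf v$, so counting nonzero coordinates does not suffice. We instead construct a projection that annihilates every word and retains much of $\mathbf v$.

Fix the cohorts and a string $\xi\in\{0,1\}^n$. Set $e_0=0$. Given $e_{j-1}$, let $\hat e_j$ be the largest integer $e\le T+1$ such that $U(e_{j-1},e)$ is blind for $\mathcal G_j$. Put $e_j=\hat e_j$ if $\xi_j=1$, and $e_j=e_{j-1}$ otherwise.

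**Lemma D.5 (Distance from the reachable subspace).** Let $\xi$ be uniformly distributed and independent of the cohorts.

(a) For every cohort sequence, $\operatorname{dist}(\mathbf v,X_m(T))^2\ge\Pr_\xi(e_n=T+1)$.

(b) Under every policy, for $s<t\le T+1$, on the event $e_{j-1}\ge s$ we have
$$
\Pr(e_j\ge t\mid e_0,\dots,e_{j-1})\ge\tfrac12\pi_{\mathcal G_j}(s,t).
$$

*Proof.* (a) Choose a witness $z_j$ for $U(e_{j-1},\hat e_j)$, depending on $\xi$ only through $\xi_1,\dots,\xi_{j-1}$. On the tensor factor of $\mathcal G_j$, apply $z_jz_j^\top$ if $\xi_j=1$, and $\mathrm{Id}-z_jz_j^\top$ otherwise. Let $\Pi_\xi$ be the tensor product of these projections, with the identity on plain factors.

Two different strings give orthogonal factors at their first difference. Hence the projections $\Pi_\xi$ have mutually orthogonal ranges. Also $\|\Pi_\xi\mathbf v\|^2=2^{-n}$.

Suppose that $\Pi_\xi$ does not annihilate some word of $X_m(T)$. Let $l_j\le T$ be the round of its letter at $\mathcal G_j$, and put $l_0=0$. In a nonzero word, even letters act at integer times. Consequently $l_0<l_1<\dots<l_n$.

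We claim that $l_j\ge e_j$. By induction $l_j>e_{j-1}$, which suffices if $\xi_j=0$. If $\xi_j=1$, the letter is not orthogonal to $z_j$. Its client is thus outside $U(e_{j-1},e_j)$, which forces $l_j\ge e_j$.

It follows that $e_n\le T$. Therefore the orthogonal projection

$$
\Pi=\sum_{\xi:\ e_n=T+1}\Pi_\xi
$$

annihilates $X_m(T)$. We conclude that $\operatorname{dist}(\mathbf v,X_m(T))^2\ge\|\Pi\mathbf v\|^2=\Pr_\xi(e_n=T+1)$.

(b) We may assume $e_{j-1}=s'<t$. The conditioning event depends only on $\xi_1,\dots,\xi_{j-1}$ and $I_1,\dots,I_{s'}$. Given these, the later cohorts follow some policy. Thus $U(s',t)$ is blind with probability at least $\pi_{\mathcal G_j}(s',t)\ge\pi_{\mathcal G_j}(s,t)$. Independently, $\xi_j=1$ with probability $1/2$. ∎

Lemmas D.3–D.5 show that every policy satisfies

$$
\mathbb E\min_{w\in W_T}\operatorname{err}(w)\ \ge\ \Lambda\,\mathbb E\operatorname{dist}(\mathbf v,X_m(T))^2\ \ge\ \Lambda\Pr(e_n=T+1). \tag{8}
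$$

### D.4 Proofs of the results in Section 5

**Proof of Theorem 5.1(a).** Take a partition attaining $\psi(T+1)$. Its windows have finite cost and hence positive estimation error. Cut each window into at most two pieces by Lemma D.2(a). We list copies of their gadgets in chronological order.

Consider a piece whose parent window has error $\sigma$ and cost $\chi$. We bound the conditional probability that the sequence $(e_j)$ reaches the right endpoint during these copies, given that it has reached the left endpoint before them.

*Case 1: $\sigma\sqrt\kappa\ge1$.* Lemma D.2(b) cuts the piece into at most $4+\log_2\kappa$ parts. By Lemma D.5(b), each copy completes the current part with conditional probability at least $1/4$. A Chernoff bound shows that $O(\log\kappa)$ copies complete all parts with probability at least $1-1/\kappa$. Since $\sigma\le1$ and $\kappa\ge8$,

$$
1-1/\kappa\ge(1+\kappa^{-1/2})^{-1}\ge e^{-\chi}.
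$$

*Case 2: $\sigma\sqrt\kappa<1$.* Use one copy. It completes the piece with probability at least $\sigma^2/16$. Here $\chi\ge\log2$ and $1/\sigma\le\sqrt\kappa\,e^\chi$, so this probability is at least $\exp(-C\chi\log\kappa)$.

Every copy has strength $\sigma/8$ and contributes at least $e^{-C\chi}$ to $\Lambda$. In both cases, the piece contributes at least $\exp(-C\chi\log\kappa)$ to the right side of (8). Multiplying over all pieces proves the bound. The instance does not depend on the policy. ∎

**Proof of Theorem 5.1(b).** Write the preceding losses as $\frac12w^\top A_iw-b^\top w$ on $\mathbb R^d$. Set $d'=4d(Q+1)2^{NT}$, and fix a unit vector $o\in\mathbb R^{d'}$. Replace $A_i$ by $A_i\otimes\mathrm{Id}$ and $b$ by $b\otimes o$. The minimizer becomes $w^*\otimes o$, and the initial gap is unchanged. Precompose all losses with one Haar-distributed orthogonal map $O$.

Fix the algorithm's coins and a cohort sequence. In each round, process the queries of $S_1$ before those of $S_2$. Treat the output as a final query. Reveal $O$ successively on the queries and on the answers.

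Conditional on the revealed pairs $(w,Ow)$, the restriction of $O$ to the orthogonal complement of their span is a uniformly random isometry onto the corresponding complement. The image of a new query can therefore be generated in the span of the previously revealed images and one fresh standard Gaussian vector. The image of its answer is then determined by the unrotated oracle.

Draw these $Q+1$ Gaussian vectors in advance, and view them as $d\times d'$ matrices. Let $R\subseteq\mathbb R^{d'}$ be the span of all their rows. By Lemma D.4 and induction, all images through time $t$ lie in

$$
\mathcal X(t)\otimes o+\mathbb R^d\otimes R .
$$

The law of $R$ is rotation invariant, and $\dim R\le d(Q+1)$. By Markov's inequality, $\operatorname{dist}(o,R)^2\ge1/2$ except with probability $2d(Q+1)/d'$.

On this event, contract the factor $\mathbb R^{d'}$ with the normalized projection of $o$ onto $R^\perp$. This map has norm one. It sends the image of the output into $\mathcal X(T)$, and sends the minimizer to $\operatorname{dist}(o,R)\,w^*$. The last-block estimate in the proof of Lemma D.3 then gives

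$$
\operatorname{err}\ge\tfrac12\Lambda\operatorname{dist}(\mathbf v,X_m(T))^2 .
$$

There are at most $2^{NT}$ cohort sequences. With probability at least $1/2$ over $O$ and the coins, this inequality holds for all of them simultaneously. Conditional on $O$ and the coins, even a selection rule that knows the instance is a policy. The second inequality in (8) and the estimates from part (a) apply. Averaging, and then fixing a suitable $O$, proves the claim. ∎

**Proof of Proposition 5.2.** There are finitely many deterministic policies for $T$ rounds. Associate with each instance the vector of their expected errors.

Replacing $f_i(w)$ by $a^2f_i(w/a)$ preserves $\alpha$, $\beta$ and the subspaces $W_t$, and multiplies the initial gap by $a^2$. We can thus take a direct sum of finitely many instances whose initial gaps are any prescribed positive weights summing to one. Its reachable subspace is contained in the direct sum of the reachable subspaces. Its error vector therefore dominates the corresponding convex combination of error vectors.

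Every such combination consequently has a coordinate at most $\mathcal E_T$. The minimax theorem gives a mixture of deterministic policies whose expected error is at most $\mathcal E_T$ on every instance. ∎

## E Derivation of the results for stationary constraints

**Proof of Theorem 6.1.** Sample independently from a law attaining $p$, and give weight one to every observed client. Bounding $\lambda_{\max}$ by the trace gives

$$
\sigma_\ell^2\le e^{-p(\ell-1)}. \tag{9}
$$

In particular, the maximum defining $\Gamma$ is attained, say at $\ell_*$.

By the minimax theorem, some distribution on clients has average inclusion probability at most $p$ under every law in $\mathcal P$. Under any policy, some client is therefore absent from $U(0,\ell)$ with probability at least $1-p(\ell-1)$. For $\ell_0=\lceil1/(2p)\rceil$, Lemma B.1(c) yields

$$
\sigma_{\ell_0}\ge\frac1{\sqrt{2N}},\qquad\Gamma\ge\frac1{p\sqrt{8N}}. \tag{10}
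$$

*Upper bound.* Let $A=\Gamma\sqrt\kappa+(2+2\log\kappa)/p$. For $\ell\le A$,

$$
\operatorname{cost}(0,\ell)\ge\log(1+\ell/A)\ge\ell/(2A).
$$

For $\ell>A$, inequality (9) gives

$$
\operatorname{cost}(0,\ell)\ge\tfrac12p(\ell-1)-\tfrac12\log\kappa\ge p\ell/4\ge\ell/(4A).
$$

Hence $\psi(t)\ge t/(4A)$. Since $\log\kappa\le\log N+2\sqrt{\kappa/N}$, inequality (10) shows that $A=O(\Gamma\sqrt\kappa+p^{-1}\log N)$. Apply Theorem 4.1.

*Lower bound.* By (9) and (10),

$$
p\ell_*\,e^{-p(\ell_*-1)/2}\ge(8N)^{-1/2}.
$$

Thus $p\ell_*=O(\log N)$ and $\sigma_{\ell_*}=\Gamma/\ell_*\ge N^{-C}$.

Let $\ell\in\{\ell_0,\ell_*\}$. Apply both parts of Lemma D.2 to $(0,\ell)$ and keep the longest piece. By stationarity, we obtain a gadget of strength $\sigma_\ell/8$ and a length $\ell'\ge c\ell/\log N$ such that $\pi_{\mathcal G}(s,s+\ell')\ge1/2$ for all $s$.

Use $n=8\lceil(T+1)/\ell'\rceil$ copies. With conditional probability at least $1/4$, each copy advances $e_j$ by at least $\ell'$ or brings it to $T+1$. Markov's inequality for the number of copies needed gives $\Pr(e_n=T+1)\ge1/2$. By (8),

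$$
\log\frac1{\mathcal E_T}\le C\log N+C\,(T+1)\log N\cdot\frac{\operatorname{cost}(0,\ell)}\ell .
$$

The last ratio is at most $1/(\Gamma\sqrt\kappa)$ for $\ell_*$, and is $O(p\log N)$ for $\ell_0$. The assumption on $\epsilon$ absorbs the additive term. Finally, $T_\epsilon\ge1$ because $\mathcal E_0=1$. ∎

**Derivation of Table 1.** Consider two one-round designs with $\mathbb E\omega=\mathbf 1$ and covariance matrices $\Sigma'$ and $\Sigma''$. For $\ell\ge3$, average $k=\lfloor(\ell-1)/2\rfloor\ge\ell/4$ independent copies of each, obtaining $\omega'$ and $\omega''$. Define $\omega$ by the entrywise product

$$
\mathbf 1-\omega=(\mathbf 1-\omega')\circ(\mathbf 1-\omega'').
$$

This is a design with $\Sigma=(\Sigma'\circ\Sigma'')/k^2$. Consequently,

$$
\Gamma\le2+4\sqrt{\lambda_{\max}(\Sigma'\circ\Sigma'')/N}. \tag{11}
$$

*Rows 1 and 2.* In row 1, put $u=\tau/N$. In row 2, put $u=\min\{\tau/N,\min_ip_i\}$. In both cases $p\le u$.

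In row 2, thin the available clients so that each is retained independently with probability $u$. If their number $Y$ exceeds $\tau$, keep a uniformly random subset of size $\tau$. The inequality $\min\{Y,\tau\}\ge Y-Y(Y-1)/(2\tau)$ gives $\mathbb E|I|\ge Nu/2$.

Both rows thus have an exchangeable law with inclusion probability $u'\in[u/2,u]$ and $\operatorname{Var}|I|\le Nu$. The covariance of $\mathbf 1_I/u'$ has diagonal entries $O(1/u)$. Its entries sum to $\operatorname{Var}|I|/u'^2$, so its off-diagonal entries have magnitude $O(1/(Nu))$. Now (11) gives $\Gamma=O(1+1/(u\sqrt N))$. Inequality (10) and $\Gamma\ge\sigma_1=1$ give the converse.

*Rows 3 and 4.* Suppose there are two partitions of the clients into $q$ cells of size $O(N/q)$, with each cell contained in an admissible cohort. Suppose also that a cell of the first meets a cell of the second in at most $b$ clients. Choosing a uniform cell and giving it weight $q$ produces covariance entries $q\,\mathbf 1\{\text{same cell}\}-1$. The absolute row sums of $\Sigma'\circ\Sigma''$ are at most $q^2b+O(N)$. Hence

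$$
\Gamma=O\big(1+q\sqrt{b/N}\big). \tag{12}
$$

For row 4, use rows and columns, with $b=1$. For row 3, use the groups twice, with $b=N/q$. Conversely, in $\lfloor q/2\rfloor$ rounds every policy misses some group with probability at least $1/2$. Lemma B.1(c) then gives $\Gamma=\Omega(\sqrt q)$. The values of $p$ follow from uniform selection and the cohort sizes.

*Row 5.* With probability tending to one, $G(n,n^{-1/3})$ has the following properties, by the second moment method and Chernoff and union bounds.

- It has $N=\Theta(n^2)$ triangles.
- Its degrees are $O(n^{2/3})$, and its codegrees are $O(n^{1/3})$.
- Every set of $k$ vertices spans $O(k^2n^{-1/3}+k\log n)$ edges.

Each vertex therefore lies in $O(n)$ triangles, so $p=\Theta(1/n)$. Partition the triangles by their smallest vertex and by their largest vertex. Then (12) gives $\Gamma=O(n^{1/6})$.

Any $k$ vertices can be ordered so that each has $O(kn^{-1/3}+\log n)$ later neighbors. Counting edges among those neighbors shows that the $k$ vertices span

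$$
O\big(k^3/n+k^2n^{-1/3}\log n+k\log^2n\big) \tag{13}
$$

triangles. This is $O(k^2\log^2n)$. Thus a set $S$ of clients touches $\Omega(\sqrt{|S|}/\log n)$ vertices, which proves the waiting-time claim in Section 6.

For the lower bound, take orthonormal vectors $\mathbf e_A$ indexed by sets of vertices. For a triangle $i$, put $a_i=8^{-1/2}\sum_{A\subseteq i}\mathbf e_A$, so that $|a|=1$. Let $V$ be the set of vertices selected in $k=\lfloor n^{1/3}\rfloor$ rounds, and let $U$ be the set of triangles that meet $V$. Define

$$
z=\sum_A(-1)^{|A|}\mathbf e_A,
$$

where $A$ ranges over the cliques in $V$ with at most three vertices, including the empty set.

Inclusion–exclusion gives $\langle z,a_i\rangle=8^{-1/2}\,\mathbf 1\{i\notin U\}$. Moreover, $|U|=O(kn)\le N/2$ for large $n$. The edge bound and (13) give $\|z\|^2=O(k\log^2n)$. Hence $d_a(U)^2\ge c/(k\log^2n)$ for every selection. Lemma B.1(a) yields

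$$
\Gamma\ge(k+1)\,\sigma_{k+1}\ge c\,\frac{n^{1/6}}{\log n}=\Omega\Big(\frac{N^{1/12}}{\log N}\Big).\qquad∎
$$
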